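# Supervised Dimensionality Reduction of Multi-Modal Embeddings: Sharp Margin Bounds and a Construction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalization bounds for supervised embeddings require between-class margins that are large relative to the Lipschitz constant of the embedding. They do not say how much of this ratio can be retained in a low dimension. We study the loss when the dimension may depend only on the number $M$ of classes, which are arbitrary subsets of a Hilbert space. If the pairwise margins occupy a bounded number of dyadic scales, the optimal loss factor is $\Theta(M^{1/4})$. It is attained in dimension $O(M^{3/2}\log M)$, whereas below this threshold $N$ samples can require a dimension proportional to $\log N$, as they do without labels. For unrestricted margins the optimal loss is $\sqrt M$ up to logarithmic factors, and for margins that form a metric it is $\Theta(\sqrt{\log M})$. The upper bounds preserve cross-modal alignment for any number of modalities, and the lower bounds hold already for two scalar modalities. The main construction represents each sample by a Gaussian distribution whose covariance is adapted to the Jacobian of smooth class scores.

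## I. INTRODUCTION

Multi-modal classification and retrieval systems map observations of different types into one Euclidean space and compare them there. Kaya and Vural [1] analyze such embeddings through four quantities: cross-modal alignment, within-class compactness, the between-class margin, and the Lipschitz constant of the interpolators. Their main message is that the margin must be balanced against the Lipschitz constant. In their experiments, the best embedding dimension is close to the number $M$ of classes.

Their analysis takes the embedding as given. It leaves open whether a good balance can be achieved in a dimension set by the number of classes. For a single margin shared by all pairs of classes, this is easy: send the classes to the vertices of a regular simplex in $\mathbb R^{M-1}$ and apply Kirszbraun's extension theorem. That map, however, lowers every margin to the smallest one. Two nearly touching classes then spoil the guarantee for all the others, and a sample with two labels makes the margin zero.

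We therefore ask that each pair of classes keep its own margin. The Johnson–Lindenstrauss lemma does this in dimension $O(\log N)$ for $N$ samples, without using the labels. The question is whether labels can remove the dependence on the data, and at what cost.

> Given $M$ subsets of a Hilbert space, for which $D$ is there a 1-Lipschitz map, into a dimension depending only on $M$, that shrinks no between-class distance by more than a factor $D$?

The answer depends on the structure of the margins.

| Margins | Bound from known tools | Optimal $D$ | Dimension used |
|---|---|---|---|
| Boundedly many dyadic scales | $\sqrt M$ | $\Theta(M^{1/4})$ | $O(M^{3/2}\log M)$ |
| Unrestricted | $\sqrt M$ | $\sqrt M$, up to a factor $O(\log^{3/2}M)$ | $M$ |
| Forming a metric | $O(\log M)$ | $\Theta(\sqrt{\log M})$ | $O(M^\theta)$, any fixed $\theta>0$ |

The first row is our main result. The lower bounds hold in every prescribed dimension and for every Lipschitz map, so no choice of interpolator or network architecture avoids them.

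Section II reviews earlier work. Section III states the bounds, Section IV describes the construction behind the main one, and Section V concludes. All proofs are in the Appendix.

## II. RELATED WORK

The balance between class separation and interpolator regularity was studied for one modality in [2], [3] and for several in [1]. These works give sufficient conditions for generalization and algorithms motivated by them. We ask which margins can be attained, and we do not use their probability bounds.

The Johnson–Lindenstrauss lemma [4] is optimal for preserving all pairwise distances [5], [6], and terminal embeddings extend it to test points [7]. In these results the dimension grows with the number of samples. This is also the case for recent margin bounds in inner-product retrieval [8]. Compressive classification [9] treats convex classes under linear maps. Linear maps do not suffice here, since any linear map with a kernel merges points of two concentric spheres.

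Two classical tools give dimensions that depend only on $M$. Fréchet's distance coordinates give $D=\sqrt M$. When the margins form a metric, Bourgain's theorem [10], [11] gives $D=O(\log M)$ by mapping each class to a point. We know of no earlier bound below $\sqrt M$ in the setting of the first row, and of no earlier lower bound for classes that holds in every dimension.

Our proofs draw on several earlier ideas. The main construction uses Lasry–Lions regularization [12]. Square roots of Gaussian densities appear in probability product kernels [13], and Jacobian-adapted covariances in anisotropic diffusion maps [14]. The new step is the estimate that balances the motion of the mean against that of the covariance. The combination of scales in Theorem 4 follows the idea of measured descent [15]; see also [16].

The lower bounds use the Hilbert space case of Mendel and Naor's metric cotype inequality [17] and a version of the $\mathbb Z_2$-homology covers of [18]. Their closest antecedent is the theorem of Andoni, Naor and Neiman [19] that the square root of any finite metric embeds in Wasserstein space. Sun and Zhang [20] determine the related metric cotype scale in nonnegative curvature. Accumulating energy over separated scales is familiar from Laakso-type examples [21]. A recent preprint [22] gives a doubling subset of Hilbert space with no finite-dimensional bi-Lipschitz embedding. That result concerns all pairwise distances, whereas our maps may distort each class freely.

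## III. Performance Bounds for Supervised Dimensionality Reduction

### A. Notation and Setting

As in [1], samples from $M\ge2$ classes are observed in $V$ modalities, with values in Hilbert spaces $H^{(v)}$. An embedding consists of $L$-Lipschitz maps $f^{(v)}:H^{(v)}\to H$ into a common Hilbert space $H$, of any dimension. It has *alignment* $\eta$ if the observations of each training sample are mapped within distance $\eta$ of each other.

Let $A_a\subset H$ be the set of embedded observations of class $a$ from all modalities. One may use either the training samples or the full class supports. We assume only that the sets $A_a$ are nonempty, so they may be infinite and may overlap.

**Definition 1.** A *margin matrix* is a symmetric matrix $\gamma$ with $0\le\gamma_{ab}\le\operatorname{dist}(A_a,A_b)$. Its *number of scales* $S$ is the number of intervals $[2^i,2^{i+1})$, $i\in\mathbb Z$, that contain an entry of $\gamma$. A *$(d,D)$-reduction* is a 1-Lipschitz map $F:H\to\mathbb R^d$ such that
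$$\|F(x)-F(y)\|\ge\gamma_{ab}/D\qquad\text{for all }a,b\text{ and all }x\in A_a,\ y\in A_b.$$
When no margin matrix is specified, $\gamma_{ab}=\operatorname{dist}(A_a,A_b)$.

Pairwise margins determine which mistakes are possible. Suppose that a test observation of class $a$ lies within $\delta$ of a training observation of that class. By the triangle inequality, nearest-neighbor classification cannot return a class $b$ with $\gamma_{ab}>2L\delta$. Likewise, the first item retrieved in another modality cannot belong to a class $b$ with $\gamma_{ab}>2L\delta+\eta$. A reduction replaces $\gamma_{ab}$ by $\gamma_{ab}/D$ in these guarantees.

The letters $c,C$ denote positive absolute constants that may change between occurrences. A subscript indicates dependence on a parameter. We write $\|\cdot\|_F$ for the Frobenius (Hilbert–Schmidt) norm. We use three classical theorems.

- **Kirszbraun [23].** A Lipschitz map from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same constant.
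- **Johnson–Lindenstrauss [4].** Any $n\ge2$ points of a Hilbert space admit a map $T$ into dimension at most $C\log n$ with $\frac12\|x-y\|\le\|T(x)-T(y)\|\le\|x-y\|$.
- **Lasry–Lions [12].** If $u:H\to\mathbb R$ is bounded and 1-Lipschitz and $\lambda>0$, there is a differentiable 1-Lipschitz function $\tilde u$ with $|u-\tilde u|\le\lambda/2$ whose gradient is $(2/\lambda)$-Lipschitz.

### B. Theoretical Analysis of the Attainable Margins

#### 1) Margins with few scales

**Theorem 1.** *Any $M$ classes in a Hilbert space, with a margin matrix having $1\le S\le M$ scales, admit a $(d,D)$-reduction with*
$$D\le C(MS)^{1/4},\qquad d\le C(MS)^{3/2}\log M.$$

**Theorem 2.** *For all $M\ge2$ and $d\ge1$ there are $M$ disjoint classes in a Euclidean space, with at most $\exp(C_Md)$ points in total and with distances occupying at most two scales, such that every $(d,D)$-reduction has*
$$D\ge cM^{1/4}.$$

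Together, these theorems locate a threshold. Consider data sets of at most $N$ points with $S\le2$, and let $N$ grow while $M$ stays fixed. For $D\ge CM^{1/4}$, the required dimension stays bounded. For $2\le D<cM^{1/4}$, it is $\Theta_M(\log N)$ in the worst case. Below the threshold, labels therefore do not improve the dependence on $N$ in the Johnson–Lindenstrauss lemma.

Theorem 1 also applies to $k$ binary tasks, each with unit margin between its positive and negative examples, where a sample may be unlabeled for some tasks. Concatenating the $k$ classifiers and normalizing the Lipschitz constant guarantees margin $k^{-1/2}$. Theorem 1 gives a shared representation with margin $ck^{-1/4}$, and the proof of Theorem 2 shows that this order is optimal.

Some growth of $d$ with $M$ is necessary. Take as classes the $2k$ facets of the cube $[-1,1]^k$. By the Borsuk–Ulam theorem, every continuous map into $\mathbb R^{k-1}$ merges points of two opposite facets. Hence $d\ge\lfloor M/2\rfloor$ may be needed for any finite $D$.

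#### 2) Unrestricted margins

**Theorem 3.** *Any $M$ classes admit an $(M,\sqrt M)$-reduction. Conversely, for all $M\ge2$ and $d\ge1$ there are $M$ disjoint classes in a Euclidean space, with at most $\exp(C_Md)$ points, such that every $(d,D)$-reduction has*
$$D\ge c\sqrt M/(\log M)^{3/2}.$$

In the worst case, then, no dimension depending only on $M$ improves on $d=M$ by more than a logarithmic factor. The proof uses margins on at most $M/4$ scales. It follows that the factor $S^{1/4}$ in Theorem 1 cannot be replaced by a smaller power of $S$.

#### 3) Margins that form a metric

Distances between sets need not satisfy the triangle inequality. The next result shows that this is the source of the polynomial losses above.

**Theorem 4.** *Let $\theta>0$. If the margin matrix is a metric on the labels, there is a $(d,D)$-reduction with*
$$D\le C_\theta\sqrt{\log M},\qquad d\le C_\theta M^\theta.$$
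*Conversely, for all $M\ge2$ and $d\ge1$ there are $M$ finite classes whose distances form a metric, such that every $(d,D)$-reduction has $D\ge c\sqrt{\log M}$.*

This bound cannot be achieved by collapsing each class to a point. Any finite metric is the class distance matrix of subsets of a line: use one isolated pair of points for each pair of classes. A reduction that is constant on classes is then a Euclidean embedding of that metric, which can require distortion $c\log M$ [11].

#### 4) Consequences for multi-modal embeddings

**Corollary 1.**

*(a) Composing a multi-modal embedding with a $(d,D)$-reduction gives an embedding in $\mathbb R^d$ with margins $\gamma/D$. Its Lipschitz constants, alignment errors and within-class distances do not increase.*

*(b) For any disjoint finite classes with distance matrix $\gamma$, there is a labeled data set with two real-valued modalities that has an embedding with $L=1$, $\eta=0$ and margins $\gamma$. Every embedding of this data set in $\mathbb R^d$ with $L=1$, $\eta=0$ and margins $\gamma/D$ yields a $(d,D)$-reduction of the classes. For the classes of Theorem 2, the bound $D\ge cM^{1/4}$ holds even if only $\eta\le1$ is required.*

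The upper bounds are thus independent of the number of modalities. The lower bounds do not depend on any modality being high-dimensional: aligning two one-dimensional modalities already produces them.

## IV. PROPOSED SUPERVISED REDUCTION METHOD

We now describe the map of Theorem 1.

### A. Construction at a Single Scale

We first work at scale 1, with a parameter $0<\tau\le1$.

**Smooth class scores.** Apply the Lasry–Lions theorem with $\lambda=1/4$ to $\min\{\operatorname{dist}(\cdot,A_a),1\}$. Compose the result with a fixed smooth step function that rises from 0 at $3/8$ to 1 at $5/8$. This gives $g_a:H\to[0,1]$ with
$$g_a(x)=0\ \text{ if }\operatorname{dist}(x,A_a)\le\tfrac14,\qquad g_a(x)=1\ \text{ if }\operatorname{dist}(x,A_a)\ge\tfrac34.\tag{1}$$
For an absolute constant $C_0\ge 1$, the gradient $\nabla g_a$ is bounded by $C_0$ and is $C_0$-Lipschitz. Let $g=(g_1,\dots,g_M)$, and let $J(x):H\to\mathbb R^M$ be its derivative.

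**Adapted covariance.** The map $g$ separates classes that are at distance at least 1. However, its Lipschitz constant can be of order $\sqrt M$, because many scores may change together. We blur the directions in which this happens by setting
$$\Sigma(x)=\psi\big(\tau^2J(x)J(x)^*\big),\qquad\psi(t)=\max\{1,t\},$$
where $\psi$ acts on the eigenvalues. Then
$$\Sigma\succeq I,\qquad\|\Sigma^{-1/2}J\|_{\rm op}\le1/\tau.\tag{2}$$

**Square-root representation.** Let $\varphi(x)\in L^2(\mathbb R^M)$ be the square root of the density of the Gaussian distribution $\mathcal N(g(x),\Sigma(x))$.

The motion of the mean contributes $O(\tau^{-2})$ to the squared Lipschitz constant of $\varphi$. The motion of the covariance contributes $O(\tau^2M)$. The two are equal at $\tau=M^{-1/4}$, which is the origin of the exponent in Theorem 1.

**Finite-dimensional coordinates.** Choose a maximal $1/20$-separated subset of $\varphi(H)$. Apply the Johnson–Lindenstrauss lemma to it, and extend the result to a 1-Lipschitz map $T$ on $L^2(\mathbb R^M)$.

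### B. Combination of the Scales

Let $\mathcal R$ be the set of the $S$ powers of two $r$ for which $[r,2r)$ contains a margin. Set $\tau=(S/M)^{1/4}$. For each $r\in\mathcal R$, construct $\varphi_r$ and $T_r$ as above from the rescaled classes $A_a/r$, and define
$$\Phi(x)=\bigoplus_{r\in\mathcal R}r\,T_r\big(\varphi_r(x/r)\big).\tag{3}$$
The reduction is $\Phi$ divided by its Lipschitz constant.

### C. Complexity Analysis

Given $g$ and $\Sigma$ at two points, the inner product of their representations is the Bhattacharyya coefficient of two Gaussians. It has a closed form that costs $O(M^3)$ operations [13]. The last step of Section IV-A uses a net of exponential size, so we do not claim that the full construction runs in polynomial time.

## V. CONCLUSION

We have studied how much of the margin-to-Lipschitz ratio survives in a dimension that depends only on the number of classes. The loss is of order $M^{1/4}$ for margins on boundedly many scales, nearly $\sqrt M$ in general, and of order $\sqrt{\log M}$ for metric margins. The same orders apply to aligned multi-modal embeddings.

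These are worst-case results about the separation of entire classes, and the constants $C_M$ in the lower bounds are very large. Three gaps remain. The smallest dimension that attains distortion $O(M^{1/4})$ lies between $\lfloor M/2\rfloor$ and $O(M^{3/2}\log M)$. The optimal distortion for intermediate values of $S$ is not determined. Finally, the bounds of Theorem 3 differ by a logarithmic factor.

## REFERENCES

[1] S. Kaya and E. Vural, "Learning multi-modal nonlinear embeddings: Performance bounds and an algorithm," arXiv:2006.02330, 2020.

[2] E. Vural and C. Guillemot, "A study of the classification of low-dimensional data with supervised manifold learning," *J. Mach. Learn. Res.*, vol. 18, 2018.

[3] C. Örnek and E. Vural, "Nonlinear supervised dimensionality reduction via smooth regular embeddings," *Pattern Recognit.*, vol. 87, 2019.

[4] W. B. Johnson and J. Lindenstrauss, "Extensions of Lipschitz mappings into a Hilbert space," *Contemp. Math.*, vol. 26, 1984.

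[5] K. G. Larsen and J. Nelson, "Optimality of the Johnson–Lindenstrauss lemma," in *Proc. FOCS*, 2017.

[6] V. Jain, "The sharp dimension bound in the Johnson–Lindenstrauss lemma," arXiv:2608.13782, 2026.

[7] S. Narayanan and J. Nelson, "Optimal terminal dimensionality reduction in Euclidean space," in *Proc. STOC*, 2019.

[8] K. Bangachev, G. Bresler, J. Kogan, and Y. Polyanskiy, "Is dimensionality a barrier for retrieval models?" arXiv:2605.23556, 2026.

[9] A. S. Bandeira, D. G. Mixon, and B. Recht, "Compressive classification and the rare eclipse problem," arXiv:1404.3203, 2014.

[10] J. Bourgain, "On Lipschitz embedding of finite metric spaces in Hilbert space," *Israel J. Math.*, vol. 52, 1985.

[11] N. Linial, E. London, and Y. Rabinovich, "The geometry of graphs and some of its algorithmic applications," *Combinatorica*, vol. 15, 1995.

[12] J.-M. Lasry and P.-L. Lions, "A remark on regularization in Hilbert spaces," *Israel J. Math.*, vol. 55, 1986.

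[13] T. Jebara, R. Kondor, and A. Howard, "Probability product kernels," *J. Mach. Learn. Res.*, vol. 5, 2004.

[14] A. Singer and R. R. Coifman, "Non-linear independent component analysis with diffusion maps," *Appl. Comput. Harmon. Anal.*, vol. 25, 2008.

[15] R. Krauthgamer, J. R. Lee, M. Mendel, and A. Naor, "Measured descent: A new embedding method for finite metrics," *Geom. Funct. Anal.*, vol. 15, 2005.

[16] A. Naor and K. Ren, "Euclidean embedding, randomized clustering, and Lipschitz extension for finite and doubling subsets of $L_p$ when $p>2$," arXiv:2502.10543, 2025.

[17] M. Mendel and A. Naor, "Metric cotype," *Ann. of Math.*, vol. 168, 2008.

[18] G. Arzhantseva, E. Guentner, and J. Špakula, "Coarse non-amenability and coarse embeddings," *Geom. Funct. Anal.*, vol. 22, 2012.

[19] A. Andoni, A. Naor, and O. Neiman, "Snowflake universality of Wasserstein spaces," arXiv:1509.08677, 2015.

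[20] L. Sun and Y. Zhang, "The linear scale in metric cotype for Alexandrov spaces of nonnegative curvature," arXiv:2609.08754, 2026.

[21] U. Lang and C. Plaut, "Bilipschitz embeddings of metric spaces into space forms," *Geom. Dedicata*, vol. 87, 2001.

[22] OpenAI, "A doubling Hilbert subset with no finite-dimensional bi-Lipschitz embedding," preprint, github.com/openai/math, 2026.

[23] M. D. Kirszbraun, "Über die zusammenziehende und Lipschitzsche Transformationen," *Fund. Math.*, vol. 22, 1934.

[24] C. McDiarmid, "On the method of bounded differences," in *Surveys in Combinatorics*, 1989.

[25] R. Baraniuk, M. Davenport, R. DeVore, and M. Wakin, "A simple proof of the restricted isometry property for random matrices," *Constr. Approx.*, vol. 28, 2008.

[26] S. Hoory, N. Linial, and A. Wigderson, "Expander graphs and their applications," *Bull. Amer. Math. Soc.*, vol. 43, 2006.

## APPENDIX

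In the lower bounds we may assume that $M$ exceeds an absolute constant. For smaller $M$, singleton classes at the vertices of a regular simplex give $D\ge1$, which suffices after decreasing $c$.

### Proof of Theorem 1

The proof rests on the following lemma about the map $\varphi$ of Section IV-A. We prove the lemma after the theorem.

**Lemma 1.** *Let $\kappa(x)$ be the number of classes with $1/8\le\operatorname{dist}(x,A_a)<1$.*

*(i) For all $x,x'\in H$,*
$$\|\varphi(x)-\varphi(x')\|^2\le C\big(\tau^{-2}+\tau^2\kappa(x)\big)\|x-x'\|^2.$$

*(ii) If $x\in A_a$ and $\operatorname{dist}(y,A_a)\ge1$, then $\|\varphi(x)-\varphi(y)\|\ge0.48$.*

*(iii) Every $1/20$-separated subset of $\varphi(H)$ has at most $\exp\big(CM(1+\tau^2M)\log M\big)$ points.*

*Proof of the theorem.* Let $\kappa_r(x)$ count the classes with $r/8\le\operatorname{dist}(x,A_a)<r$. Each class is counted for at most three powers of two, so $\sum_r\kappa_r(x)\le3M$. By Lemma 1(i), the map (3) satisfies
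$$\|\Phi(x)-\Phi(x')\|^2\le C\big(S\tau^{-2}+3M\tau^2\big)\|x-x'\|^2=4C\sqrt{MS}\,\|x-x'\|^2.$$

Let $x\in A_a$ and $y\in A_b$, with $\gamma_{ab}\in[r,2r)$. By Lemma 1(ii), $\varphi_r(x/r)$ and $\varphi_r(y/r)$ are at least $0.48$ apart. Each is within $1/20$ of the net used to define $T_r$. Hence
$$\|\Phi(x)-\Phi(y)\|\ge r\Big(\frac{0.48-0.1}{2}-0.1\Big)=0.09\,r\ge0.045\,\gamma_{ab}.$$
Normalizing $\Phi$ gives $D\le C(MS)^{1/4}$.

Since $\tau^2M=\sqrt{MS}$, Lemma 1(iii) shows that each of the $S$ blocks has dimension at most $CM\sqrt{MS}\log M$. This gives the bound on $d$. ∎

### Proof of Lemma 1

Primes denote values at $x'$. For probability densities $p,q$, Jensen's inequality gives
$$\mathrm{KL}(p\|q)\ge-2\log\int\sqrt{pq}\ge\|\sqrt p-\sqrt q\|^2.$$
Add this inequality for the two orders and use the formula for the divergence between Gaussians. We obtain
$$4\|\varphi-\varphi'\|^2\le\|\Sigma^{-1/2}(\Sigma-\Sigma')\Sigma'^{-1/2}\|_F^2+\|\Sigma^{-1/2}(g'-g)\|^2+\|\Sigma'^{-1/2}(g'-g)\|^2.\tag{4}$$
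Here the first term on the right equals $\operatorname{tr}(\Sigma^{-1}\Sigma'+\Sigma'^{-1}\Sigma-2I)$.

*(i)* Let $h=x'-x$ and $\kappa=\kappa(x)$. If $\|h\|>\tau/8$, the claim follows from $\|\varphi-\varphi'\|^2\le2$. Suppose then that $\|h\|\le\tau/8$.

By (1), every score not counted by $\kappa$ is constant near the segment $[x,x']$. Therefore
$$\|J-J'\|_F\le C_0\sqrt\kappa\,\|h\|,\qquad\|g'-g-Jh\|\le C_0\sqrt\kappa\,\|h\|^2.$$
The second bound also holds with $J'$ in place of $J$. By (2), each of the last two terms of (4) is at most
$$\big(\tau^{-1}+C_0\tau\sqrt\kappa\big)^2\|h\|^2.$$

For the first term, let $(\lambda_i,u_i)$ and $(\mu_j,v_j)$ be orthonormal eigensystems of $B=\tau^2JJ^*$ and $B'=\tau^2J'J'^*$. Since $\psi$ is 1-Lipschitz,
$$\begin{aligned}\|\Sigma^{-1/2}(\Sigma-\Sigma')\Sigma'^{-1/2}\|_F^2&=\sum_{i,j}\frac{(\psi(\lambda_i)-\psi(\mu_j))^2}{\psi(\lambda_i)\psi(\mu_j)}\langle u_i,v_j\rangle^2\\&\le\sum_{i,j}\frac{(\lambda_i-\mu_j)^2}{\psi(\lambda_i)\psi(\mu_j)}\langle u_i,v_j\rangle^2\\&=\|\Sigma^{-1/2}(B-B')\Sigma'^{-1/2}\|_F^2.\end{aligned}$$
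Now write
$$B-B'=\tau^2J(J-J')^*+\tau^2(J-J')J'^*.$$
Applying (2) at both points bounds the last squared norm by
$$4\tau^2\|J-J'\|_F^2\le4C_0^2\tau^2\kappa\|h\|^2.$$
Substitution in (4) proves (i).

*(ii)* By (1), $g_a(x)=0$, $g_a(y)=1$, and row $a$ of the Jacobian vanishes at both points. The $a$-th marginals of the two Gaussians are therefore $\mathcal N(0,1)$ and $\mathcal N(1,1)$. Hellinger distance does not increase under marginalization, so
$$\|\varphi(x)-\varphi(y)\|^2\ge2(1-e^{-1/8})>0.48^2.$$

*(iii)* The trace of $B$ is at most $\ell=\lceil C_0^2\tau^2M\rceil$, so at most $\ell$ of its eigenvalues exceed 1. Hence $\Sigma=I+WW^{\mathsf T}$ for some $W\in\mathbb R^{M\times\ell}$ with $\|W\|_F^2\le\ell$. By (4) and $\Sigma,\Sigma'\succeq I$,
$$\|\varphi-\varphi'\|\le2\sqrt\ell\,\|W-W'\|_F+\|g-g'\|.$$
A $1/20$-separated subset of $\varphi(H)$ thus gives a $(c/\sqrt\ell)$-separated set of parameters $(g,W)$. These lie in a ball of radius $\sqrt{M+\ell}$ in $\mathbb R^{M(\ell+1)}$. Since $\ell\le CM$, a volume comparison proves (iii). ∎

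### Proof of Theorem 2

We need two lemmas, which are proved after the theorem. Averages over finite sets are uniform.

**Lemma 2.** *Let $G=(Q,E)$ be a finite connected graph with path metric $\rho$, and let $\epsilon>0$. For every $d\ge1$ there are subsets $O_q$, $q\in Q$, of a Euclidean space, each with at most $\exp(C_{G,\epsilon}d)$ points, with the following properties.*

*(a) $\operatorname{dist}(O_q,O_{q'})=\sqrt{\rho(q,q')}$, and some bijection $O_q\to O_{q'}$ moves every point by exactly this distance.*

*(b) For every 1-Lipschitz map $F$ into $\mathbb R^d$ and every $q$, a uniform point $X\in O_q$ satisfies $\mathbb E\|F(X)-\mathbb EF(X)\|\le\epsilon$.*

Let $m$ be a positive multiple of 4, and let $K=m^2$. The *torus graph* has vertex set $Q=\mathbb Z_m^K$, with two distinct vertices adjacent when they differ by at most 1 in every coordinate. Its diameter is $m/2$. For a function $u$ on $Q$, put
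$$\Pi_ju(q)=\tfrac12\big(u(q)-u(q+\tfrac m2e_j)\big).$$
This is an orthogonal projection in $L^2(Q)$. The next lemma is a form of the metric cotype inequality [17].

**Lemma 3.** *If $u:Q\to\mathbb R^d$ changes by at most $\lambda$ along every edge of the torus graph, then*
$$\frac1K\sum_{j=1}^K\mathbb E_q\|\Pi_ju(q)\|^2\le\lambda^2.$$

*Proof of the theorem.* Let $m$ be the largest multiple of 4 with $4m^2\le M$. Split $\mathbb Z_m$ into four consecutive arcs $I_s$, $s\in\mathbb Z_4$, of equal size. Apply Lemma 2 to the torus graph with $\epsilon=1$, and define
$$B_{j,s}=\bigcup_{q:\,q_j\in I_s}O_q,\qquad A_{j,s}=B_{j,s}\times\{e_{j,s}\},$$
where the $e_{j,s}$ are orthonormal vectors in new coordinates. To reach exactly $M$ classes, add copies of $B_{1,0}$ with further orthonormal offsets.

By Lemma 2(a), every distance between distinct classes is $\sqrt2$, $\sqrt3$ or $\sqrt{m/4+3}$. These values occupy at most two scales. The last one is the distance between the *opposite* classes $A_{j,s}$ and $A_{j,s+2}$. The number of points is at most $\exp(C_Md)$.

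Let $F$ be any 1-Lipschitz map into $\mathbb R^d$, and let $u(q)$ be the average of $F(x,0)$ over $x\in O_q$. By Lemma 2(a), $u$ changes by at most 1 along edges. Lemma 3 then gives $j$ and $q$ such that
$$\|u(q)-u(q')\|\le2,\qquad q'=q+\tfrac m2e_j.$$
By Lemma 2(b), there are $x\in O_q$ and $x'\in O_{q'}$ with $F(x,0)$ within 1 of $u(q)$ and $F(x',0)$ within 1 of $u(q')$. If $q_j\in I_s$, then $q'_j\in I_{s+2}$. Restoring the two unit offsets gives
$$\operatorname{dist}\big(F(A_{j,s}),F(A_{j,s+2})\big)\le6.\tag{5}$$
A reduction therefore has $D\ge\sqrt m/12\ge cM^{1/4}$. ∎

### Proof of Lemma 2

Fix a vertex $o$. For an edge set $z\in\{0,1\}^E$, let $\partial z\in\mathbb F_2^Q$ be its vector of degrees modulo 2. Put
$$Z_q=\{z:\partial z=\mathbf 1_q+\mathbf 1_o\},\qquad O_q=n^{-1/2}Z_q^{\,n}\subset\mathbb R^{n|E|},$$
with $n$ chosen below. These sets are nonempty because $G$ is connected.

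*(a)* Let $z\in Z_q$ and $z'\in Z_{q'}$, with $q\ne q'$. Their symmetric difference has odd degree exactly at $q$ and $q'$, so it contains a path between them. Thus $\|z-z'\|^2\ge\rho(q,q')$. Flipping the edges of one shortest path in all $n$ blocks gives the required bijection.

*(b)* Put $R=\sqrt{|E|}$ and $\delta=\epsilon/4$. The set $F(O_q)$ has diameter at most $R$, so it is covered by at most $(1+2R/\delta)^d$ balls of radius $\delta$. One of these, with center $y$, has a preimage $Y\subset O_q$ of probability at least $(1+2R/\delta)^{-d}$.

The variable $w=\operatorname{dist}(X,Y)^2$ changes by at most $R^2/n$ when one of the $n$ independent blocks of $X$ is replaced. McDiarmid's inequality [24] therefore gives
$$P(w\le\mathbb Ew-t)\le\exp(-2nt^2/R^4).$$
Taking $t=\mathbb Ew$, we obtain
$$\mathbb Ew\le R^2\sqrt{\frac{d\log(1+2R/\delta)}{2n}}.$$
This is at most $\delta^2$ for a suitable $n\le C_{G,\epsilon}d$. Then $\mathbb E\|F(X)-y\|\le2\delta$, and hence $\mathbb E\|F(X)-\mathbb EF(X)\|\le4\delta=\epsilon$. Finally, $|O_q|\le2^{n|E|}$. ∎

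### Proof of Lemma 3

Expand $u$ in the characters of $\mathbb Z_m^K$. The projection $\Pi_j$ keeps the frequencies $\omega$ with $\omega_j$ odd. If $s(\omega)$ is the number of odd coordinates of $\omega$, the left side of the claim equals
$$\sum_\omega\frac{s(\omega)}K\|\hat u(\omega)\|^2.$$

Let $\xi$ have independent coordinates equal to $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. Then
$$\lambda^2\ge\mathbb E\|u(q+\xi)-u(q)\|^2=\sum_\omega2\Big(1-\prod_j\cos^2\frac{\pi\omega_j}m\Big)\|\hat u(\omega)\|^2.$$
For odd $\omega_j$ we have $\cos^2(\pi\omega_j/m)\le e^{-\pi^2/m^2}\le e^{-1/K}$. The coefficient of $\|\hat u(\omega)\|^2$ is thus at least $2(1-e^{-s(\omega)/K})\ge s(\omega)/K$. ∎

### Proof of Theorem 3

The map $x\mapsto M^{-1/2}(\operatorname{dist}(x,A_a))_{a=1}^M$ is an $(M,\sqrt M)$-reduction.

For the lower bound, we use four classes at each of $S=\lfloor M/4\rfloor$ scales. At each scale, the position in a base space selects the torus coordinate that has to be separated.

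**The classes.** Let $p$ be the smallest even integer for which $m=2^{p/2}\ge1024M$. Thus $p\le C\log M$. Index the $K=2^p$ coordinates of the torus $Q$ by *colors* $j\in\{0,1\}^p$. For $1\le i\le S$, set
$$\ell_i=\frac1{p\,m^{i-1}},\qquad\Delta_i=\frac{\ell_i}p,\qquad\lambda_i=\frac{2\Delta_i}{\sqrt m}.$$
Take the sets $O_q$ of Lemma 2 for the torus graph, with
$$\epsilon=\frac{\Delta_S}{2\sqrt M\,(2S+4)}.$$

Let $T_i\subset\mathbb R^p$ be the union of the cells $\ell_iz+[0,\ell_i-\Delta_i]^p$, $z\in\mathbb Z^p$. Give each point $t$ of cell $z$ the color $j_i(t)=z\bmod2$. Distinct cells are at least $\Delta_i$ apart, and $T_i\cap[0,1]^p$ has volume $(1-1/p)^p\ge1/4$.

With the arcs $I_s$ as before, let $B_{i,s}$ consist of all points $(t,\lambda_1x_1,\dots,\lambda_Sx_S)$ such that:

- $t\in T_i\cap[0,2]^p$;
- each $x_l$ lies in $O_{q_l}$ for some $q_l\in Q$;
- coordinate $j_i(t)$ of $q_i$ lies in $I_s$.

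Then $\operatorname{dist}(B_{i,s},B_{i,s+2})\ge\Delta_i$. Indeed, points over different cells are this far apart in the base. Points over the same cell are at least $\lambda_i\sqrt{m/4}=\Delta_i$ apart in block $i$.

To make the classes finite and disjoint, restrict $t$ to a finite $\epsilon$-net of $T_i\cap[0,2]^p$, and give each class its own orthogonal offset of length $\epsilon$. Add offset copies to reach $M$ classes. There are at most $\exp(C_Md)$ points.

**Averaging.** Let $F$ be a $(d,D)$-reduction. We may assume $D\le\sqrt M$. The map $F_0=F(\cdot,0)$ separates $B_{i,s}$ from $B_{i,s+2}$ by at least $\Delta_i/D-4\epsilon$. Define
$$u(t,q_1,\dots,q_S)=\mathbb E\,F_0(t,\lambda_1X_1,\dots,\lambda_SX_S),$$
where the $X_l\in O_{q_l}$ are independent and uniform. Since $\lambda_l\le1$, we can apply Lemma 2(b) one block at a time. It shows that each value of $u$ is within $S\epsilon$ of one of the values of $F_0$ that it averages.

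Regard $U(t)=u(t,\cdot)$ as an element of $L^2(Q^S;\mathbb R^d)$, with the uniform probability measure on $Q^S$. Then $U$ is 1-Lipschitz on $\mathbb R^p$. Let $\Pi_{i,j}$ denote $\Pi_j$ acting on the variable $q_i$. By the choice of $\epsilon$,
$$\|\Pi_{i,j_i(t)}U(t)\|\ge\frac12\Big(\frac{\Delta_i}D-(2S+4)\epsilon\Big)\ge\frac{\Delta_i}{4D},\qquad t\in T_i\cap[0,2]^p.$$

Let $E_i$ average over $q_{i+1},\dots,q_S$, and put $U_i=(E_i-E_{i-1})U$. The operators $E_i-E_{i-1}$ are mutually orthogonal projections. Since $E_{i-1}U$ does not depend on $q_i$, we have $\Pi_{i,j}U_i=\Pi_{i,j}E_iU$.

By Lemma 2(a), an arbitrary change of $q_l$ changes $u$ by at most $\lambda_l\sqrt{m/2}=\sqrt2\,\Delta_l$. Hence
$$\|U(t)-E_iU(t)\|\le\sqrt2\sum_{l>i}\Delta_l\le\frac{2\Delta_i}m\le\frac{\Delta_i}{8D}.$$
It follows that
$$\|\Pi_{i,j_i(t)}U_i(t)\|\ge\frac{\Delta_i}{8D},\qquad t\in T_i\cap[0,2]^p.\tag{6}$$
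On the other hand, $E_iU(t)$ changes by at most $\lambda_i$ along an edge in the variable $q_i$. Lemma 3 gives, for every $t$,
$$\frac1K\sum_j\|\Pi_{i,j}U_i(t)\|\le\lambda_i\le\frac{\Delta_i}{16D}.\tag{7}$$

**Summing over scales.** Fix $t\in T_i\cap[0,1]^p$, and let $\xi$ be uniform in $\{0,1\}^p$. The point $t+\ell_i\xi$ lies in $T_i\cap[0,2]^p$ and has a uniformly distributed color. Apply the projection of that color, using (6) at $t+\ell_i\xi$ and (7) at $t$. This gives
$$\mathbb E_\xi\|U_i(t+\ell_i\xi)-U_i(t)\|\ge\frac{\Delta_i}{16D}.$$

Let $\Omega=[0,1+1/p]^p$, which has volume at most $e$. We square, integrate over $t$, and apply the Cauchy–Schwarz inequality along segments:
$$\frac{\Delta_i^2}{1024D^2}\le\int_{[0,1]^p}\mathbb E_\xi\|U_i(t+\ell_i\xi)-U_i(t)\|^2\,dt\le\ell_i^2\int_\Omega\mathbb E_\xi\|\partial_\xi U_i\|^2\,dt.$$
By orthogonality, $\sum_i\|\partial_\xi U_i\|^2\le\|\partial_\xi U\|^2\le p$ almost everywhere. Dividing by $\ell_i^2=p^2\Delta_i^2$ and summing over $i$ yields
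$$\frac S{1024\,p^2D^2}\le ep.$$
Thus $D\ge c\sqrt M/(\log M)^{3/2}$. ∎

### Proof of Theorem 4

We use the following lemma, which is proved after the theorem.

**Lemma 4.** *Let $P_b$, $b\in\mathcal B$, be finitely many finite subsets of $H$ with union $P$. Let $r>0$ and $\beta\ge1$. Suppose that each point of $P$ is within $2r$ of at most $2^\beta$ of these sets. Then there is a $(\sqrt{2\beta}/r)$-Lipschitz map $\phi:P\to\mathbb R^{\mathcal B}$ such that $\frac12\le\|\phi\|^2\le1$ and $\phi_b(x)=0$ whenever $\operatorname{dist}(x,P_b)>2r$.*

*Proof of the upper bound.* By Kirszbraun's theorem, it suffices to define the map on the union of the classes. We may assume that the classes are finite. The general case follows by normalizing the maps at one point and taking a pointwise limit along a subnet of finite subsets, since $d$ is fixed.

**The blocks.** Set $k=\lceil4/\theta\rceil$ and
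$$\nu(a,t)=\log_2|\{b:\gamma_{ab}\le t\}|.$$
Let $r$ range over the integer powers of 11. Let $\beta$ range over $1,2,4,\dots$ up to $\beta_*=\max\{1,2k^{-1}\log_2M\}$. Define
$$Z_{r,\beta}=\Big\{b:\ \nu(b,11r)-\nu(b,r)\le\beta\le2\big(\nu(b,11^{k+2}r)-\nu(b,r)\big)\Big\}.$$
Only finitely many of these sets are nonempty. For each nonempty one, choose a maximal subset $\mathcal B$ with pairwise $\gamma$-distances greater than $2r$. For $b\in\mathcal B$, put $P_b=\bigcup\{A_a:\gamma_{ab}\le3r\}$.

If $x\in A_a$ is within $2r$ of $P_b$, then $\gamma_{ab}\le5r$. The $\gamma$-balls of radius $r$ around all such $b$ are disjoint and lie within $11r$ of each of their centers. Using the center of the ball with the fewest elements, the definition of $Z_{r,\beta}$ shows that there are at most $2^\beta$ such $b$. Lemma 4 therefore gives a map $\phi$.

For $x\in A_a$, set
$$\chi(a)=\max\{0,\,1-2\gamma(a,Z_{r,\beta})/r\},\qquad\Psi_{r,\beta}(x)=r\chi(a)\phi(x),$$
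where $\gamma(a,Z)$ is the distance from $a$ to $Z$. Call $(r,\beta)$ *active at $a$* if $\chi(a)>0$. In that case $A_a\subset P$, so $\phi(x)$ is defined. Otherwise the block is zero. Let $\Psi$ be the direct sum of all blocks.

**Lipschitz constant.** If $(r,\beta)$ is active at $a$, some $b\in Z_{r,\beta}$ has $\gamma_{ab}<r/2$. Hence
$$\beta\le2\big(\nu(a,11^{k+3}r)-\nu(a,r/11)\big).$$
Summing the geometric series in $\beta$ and telescoping in $r$ gives
$$\sum_{(r,\beta)\text{ active at }a}\beta\le s_0:=4(k+4)\log_2M.\tag{8}$$

Let $x\in A_a$ and $x'\in A_{a'}$. Since $\gamma_{aa'}\le\|x-x'\|$, a block that is active at $a$ or $a'$ changes by at most $(2+\sqrt{2\beta})\|x-x'\|$. All other blocks vanish at both points. Since $(2+\sqrt{2\beta})^2\le12\beta$, (8) shows that $\Psi$ is $\sqrt{24s_0}$-Lipschitz.

**Separation.** Let $a\ne a'$, and choose a power $r_0$ of 11 with $r_0<\gamma_{aa'}/2\le11r_0$. The balls of radius $r_0$ around $a$ and $a'$ are disjoint and lie within $23r_0$ of either center. After exchanging $a$ and $a'$ if necessary,
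$$\nu(a,121r_0)-\nu(a,r_0)\ge1.$$

Some $r\in\{11^{-1}r_0,\dots,11^{-k}r_0\}$ satisfies $\nu(a,11r)-\nu(a,r)\le k^{-1}\log_2M$. Let $\beta$ be the least of $1,2,4,\dots$ that is at least this difference. Then $\beta\le\beta_*$. Also, $\nu(a,11^{k+2}r)-\nu(a,r)$ is at least 1 and at least the same difference, so $a\in Z_{r,\beta}$.

Since $\gamma_{aa'}>10r$, the vectors $\Psi_{r,\beta}(x)$ and $\Psi_{r,\beta}(x')$ have disjoint supports. Therefore
$$\|\Psi(x)-\Psi(x')\|\ge\frac r{\sqrt2}\ge\frac{\gamma_{aa'}}{3\cdot11^{k+1}}.$$

**Dimension.** A block is active at every label that indexes one of its coordinates. By (8), $\Psi$ thus has at most $Ms_0$ coordinates. Each of its values has at most $s=s_02^{\beta_*}$ nonzero entries.

By the restricted isometry theorem [25], some linear map into dimension at most $Cs\log(Ms_0)$ preserves, within a factor 2, the norms of all vectors with at most $2s$ nonzero entries. This dimension is at most $C_\theta M^\theta$. Composing $\Psi$ with that map and normalizing proves the upper bound.

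*Proof of the lower bound.* For all large $M$ there is a 4-regular graph on $M$ vertices with spectral gap at least an absolute constant [26]. Apply Lemma 2 to it with $\epsilon=1$, and take the sets $O_q$ as classes. Their distances $\sqrt\rho$ form a metric.

For a 1-Lipschitz map $F$ into $\mathbb R^d$, the class averages $u(q)$ change by at most 1 along edges. The spectral gap gives $\mathbb E_{q,q'}\|u(q)-u(q')\|^2\le C$. At least half of all pairs have $\rho(q,q')\ge c\log M$, so one such pair has $\|u(q)-u(q')\|\le C$. By Lemma 2(b), the images of these two classes are within $C+2$ of each other. Hence $D\ge c\sqrt{\log M}$. ∎

### Proof of Lemma 4

Rescale so that $r=1$, and put $\alpha=1+1/\beta$. For a probability distribution $\mu$ on the pairs $(b,z)$ with $z\in P_b$, let $w$ be its marginal on $\mathcal B$ and let $\bar z=\mathbb E_\mu z$. For each $x\in P$, choose $\mu$ minimizing
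$$\frac1\alpha\sum_bw_b^\alpha+\mathbb E_\mu\|z-x\|^2+\|\bar z-x\|^2,$$
and set $\phi_b(x)=w_b^{\alpha/2}$. Write $v=\bar z-x$. First-order optimality says that $\mu$ is supported on the minimizers of
$$G_x(b,z)=w_b^{\alpha-1}+\|z-x\|^2+2\langle v,z-x\rangle.$$

Choose $b_0$ with $x\in P_{b_0}$. Comparing $\mu$ with the point mass at $(b_0,x)$ gives $2\|v\|^2\le1$. Since $G_x(b_0,x)\le1$, every $(b,z)$ in the support of $\mu$ satisfies $\|z-x+v\|^2\le1+\|v\|^2$. Thus
$$\|z-x\|\le\sqrt{3/2}+\sqrt{1/2}<2.$$
This proves the support condition. It also shows that $w$ has at most $2^\beta$ nonzero entries, so
$$\tfrac12=2^{\beta(1-\alpha)}\le\sum_bw_b^\alpha\le1.$$

Now let primes refer to $x'$, and put $h=x-x'$ and $y=\bar z-\bar z'$. Optimality at both points gives $\sum_{b,z}(G_x-G_{x'})(\mu-\mu')\le0$. Expanding this inequality,
$$\sum_b(w_b^{\alpha-1}-w_b'^{\,\alpha-1})(w_b-w_b')\le4\langle y,h\rangle-2\|y\|^2\le2\|h\|^2.$$
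For $s,t\ge0$, the Cauchy–Schwarz inequality applied to $\int_t^su^{\alpha/2-1}du$, together with $\alpha\le2$, gives
$$(s^{\alpha/2}-t^{\alpha/2})^2\le\beta\,(s^{\alpha-1}-t^{\alpha-1})(s-t).$$
Hence $\|\phi(x)-\phi(x')\|^2\le2\beta\|h\|^2$. ∎

### Proof of Corollary 1

Part (a) holds because a 1-Lipschitz map increases no distance.

For (b), let $A$ be the union of the classes and let $R$ be its diameter. Create one sample for each ordered pair $(x,y)$ of distinct points of $A$, labeled with the class of $x$. Its two observations are defined as follows.

- The first is a number $t_x$, where the numbers $t_x$, $x\in A$, are at least $R$ apart.
- The second observations of $(x,y)$ and $(y,x)$ are the endpoints of an interval of length $\|x-y\|$. Intervals belonging to different unordered pairs are at least $R$ apart.

Sending both observations of $(x,y)$ to $x$ is 1-Lipschitz in each modality. After extension, this is an embedding with $L=1$, $\eta=0$ and margins $\gamma$.

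Conversely, take an embedding in $\mathbb R^d$ with $L=1$, alignment $\eta$ and margins $\gamma/D$. Put $F(x)=f^{(1)}(t_x)$. The samples $(x,y)$ and $(y,x)$ show that
$$\|F(x)-F(y)\|\le\|x-y\|+2\eta.$$
If $\eta=0$, Kirszbraun's theorem extends $F$ to a $(d,D)$-reduction.

If $\eta\le1$, then $F$ is 3-Lipschitz on a maximal 1-separated subset of $A$. A 3-Lipschitz extension $\tilde F$ from that subset differs from $F$ by at most 6 on $A$. For the classes of Theorem 2, applying (5) to $\tilde F/3$ shows that $F$ brings two opposite classes within distance 30. Therefore $D\ge\sqrt m/60\ge cM^{1/4}$. ∎
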